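\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\by}{\boldsymbol{y}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\Large\bf Short Proofs of Ergodicity Criteria\\
for the $GI/G/1$-type Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast a $GI/G/1$-type Markov chain converges can be read from its
transition blocks. For an irreducible, aperiodic, positive recurrent chain
with an irreducible stochastic phase matrix, Mao, Tai, Zhao and Zou showed
that geometric ergodicity, light-tailed upward jumps and a light-tailed
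stationary distribution are equivalent. We give a short proof based on one
bounded stopping time, without spectral analysis, factorization or the mean
drift criterion. The same tools give their explicit drift function, their
criterion for strong ergodicity, and a corrected form of their criteria for
polynomial ergodicity, in which necessity is proved for a stochastic phase
matrix and downward jumps of finite mean.
\end{abstract}

\section{Introduction}

The rate at which a Markov chain approaches equilibrium is governed by its
return time to a finite set. This general theory is presented in the books of
Anderson~\cite{And}, Chen~\cite{Chen}, and Meyn and Tweedie~\cite{MT}. For a
particular model, the work lies in estimating the return time from the
transition probabilities.

For the $GI/G/1$-type Markov chain, ordinary ergodicity is decided by a mean
drift criterion; see Asmussen~\cite{Asm}. H{\o}jgaard and M{\o}ller~\cite{HM}
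found sufficient conditions for geometric and polynomial rates, and Jarner and
Tweedie~\cite{JT} found necessary conditions for chains of random-walk type.
Mao, Tai, Zhao and Zou~\cite{MTZZ} stated necessary and sufficient conditions
for geometric, strong and polynomial ergodicity. Later,
Masuyama~\cite{M1,M2} constructed drift functions for block-monotone chains of
this type. For $M/G/1$-type chains, Masuyama, Katsumata and Kimura~\cite{MKK}
related second moments of the jumps to the stationary mean, using a Poisson
equation and the $R$- and $G$-matrices.

The main result of~\cite{MTZZ} concerns an irreducible, aperiodic, positive
recurrent chain whose phase matrix is irreducible and stochastic. Such a chain
is geometrically ergodic exactly when its upward jumps are light-tailed, and
exactly when its stationary distribution is light-tailed. The proof there
differentiates a Perron--Frobenius eigenvalue and its eigenvector, and takes
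the sign of the derivative from the mean drift criterion. It also quotes the
necessity theorem of~\cite{JT} and two results of Li and Zhao~\cite{LZ1,LZ2},
one on stationary tails and one on the zeros of a determinant.

We prove this result without any of these ingredients
(Theorem~\ref{thm:geo}). Start the chain in level $1$ and stop it in level
$0$. By positive recurrence and dominated convergence, its mean level is below
$1/2$ after some fixed number of steps. Since the rows of the transition matrix
repeat, the same stopping rule lowers the mean level from every state outside
level $0$, whatever the phase. So no averaging over the phases is needed.

We also recover the explicit drift function of~\cite[Theorem~3.1]{MTZZ} on its
full parameter range (Theorem~\ref{thm:drift}) and the criterion for strong
ergodicity (Theorem~\ref{thm:strong}). The two polynomial criteria
of~\cite{MTZZ} do not hold as printed. We prove them in corrected form
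(Theorem~\ref{thm:poly}): the order of the stationary moment is lowered by
one, and for necessity we assume a stochastic phase matrix and downward jumps
of finite mean. Remark~\ref{rem:ex} gives a counterexample for each change.
Apart from basic probability and matrix theory, we quote only the textbook
descriptions of geometric and strong ergodicity by return times, which hold
for general countable chains.

Several of the ideas are borrowed. Upgrading ergodicity to geometric ergodicity
under an exponential moment condition is the theme of Spieksma and
Tweedie~\cite{ST}. Drift along stopping times is a standard tool; see Y\"uksel
and Meyn~\cite{YM} and Fort, Meyn, Moulines and Priouret~\cite{FMMP}, who trace
it to Filonov. Our necessity arguments follow the plan of~\cite{JT}, which is
to bound hitting times from below and integrate against the stationary
distribution. The supermartingale in Lemma~\ref{lem:mom} is of the kind used by
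Aspandiiarov, Iasnogorodski and Menshikov~\cite{AIM}. Our contribution is to
obtain the drift directly from positive recurrence, in Lemma~\ref{lem:round},
and to derive the geometric and polynomial upper bounds from that one lemma.

Section~2 describes the chain and proves two lemmas. Geometric ergodicity is
treated in Section~3, strong ergodicity in Section~4 and polynomial ergodicity
in Section~5.

\section{The $GI/G/1$-type Markov chain}

Let $(X_n,J_n)$ be an irreducible aperiodic Markov chain on
$\{0,1,\dots\}\times\{1,\dots,m\}$ with transition matrix
\[
P=\begin{pmatrix}
B_0&B_1&B_2&B_3&\cdots\\
B_{-1}&A_0&A_1&A_2&\cdots\\
B_{-2}&A_{-1}&A_0&A_1&\cdots\\
B_{-3}&A_{-2}&A_{-1}&A_0&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix},
\]
made of $m\times m$ blocks. We call $X_n$ the \emph{level} and $J_n$ the
\emph{phase}, and write $L_i$ for the set of states in level $i$. The
\emph{phase matrix} $A=\sum_{k\in\mathbb Z}A_k$ has row sums at most one. Let
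$a_k$ and $b_k$ be the sums of all entries of $A_k$ and $B_k$, let $\one$ be
the column vector of ones, and put
\[
\tau=\inf\{n\ge1: X_n=0\}.
\]
As in~\cite{MTZZ}, $A$ is assumed irreducible. Except in Section~4, $P$ is
assumed positive recurrent, as it must be to have any of the properties
studied here. Then $\e_x\tau<\infty$ for every state $x$, and the stationary
distribution $\pi=(\bpi_0,\bpi_1,\dots)$ is strictly positive.

\begin{remark}
Irreducibility of $A$ is used only in Theorems~\ref{thm:drift}
and~\ref{thm:strong}. Level $0$ may have a different finite number of phases.
The only change then needed is to put $V=1$ on $L_0$ in
Theorem~\ref{thm:drift}.
\end{remark}

\begin{Def}
A nonnegative sequence $\{c_k\}_{k\ge1}$ is \emph{light-tailed} if
$\sum_k c_kz^k<\infty$ for some $z>1$. For vectors and matrices this is
required of each entry. The radii of convergence of $\sum_{k\ge1}a_kz^k$ and
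$\sum_{k\ge1}b_kz^k$ are denoted by $\phi_{A+}$ and $\phi_{B+}$.
\end{Def}

We need two consequences of stationarity. First, $\pi=\pi P$ gives
$\bpi_k\ge\bpi_0B_k+\bpi_1A_{k-1}$. Hence, with $c_0>0$ the least entry of
$\bpi_0$ and $\bpi_1$,
\begin{equation}\label{eq:onestep}
\pi(L_k)\ge c_0\,(b_k+a_{k-1}),\qquad k\ge1.
\end{equation}
Second, shifting time by one step gives
$\p_\pi(\tau>n)=\p_\pi(X_0\ne0,\ \tau\ge n)$. Subtracting this from
$\p_\pi(\tau\ge n)$ yields Kac's identity
\begin{equation}\label{eq:kac}
\p_\pi(\tau=n)=\sum_{x\in L_0}\pi(x)\,\p_x(\tau\ge n),\qquad n\ge1.
\end{equation}

Now let $N\ge1$ be an integer and let $X_0\ge1$. In one \emph{round} we run the
chain until it falls below its starting level, but for at most $N$ steps. Thus
we set
\[
\sigma=N\wedge\inf\{n\ge1:X_n<X_0\},\qquad D=\max(X_\sigma-X_0,\,-1).
\]

\begin{Lem}\label{lem:round}
The law of $D$ under $\p_{(i,r)}$ is the same for all $i\ge1$. Writing $\p_r$
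and $\e_r$ for this law, we have the following.
\begin{enumerate}
\item[(1)] $\p_r(D>Nk)\le N\sum_{j>k}a_j$ for $k\ge0$. Thus $D$ has a light
tail, or a finite $p$th moment, whenever $\{a_k\}_{k\ge1}$ does.
\item[(2)] If $\sum_{k\ge1}ka_k<\infty$, then $N$ can be chosen so that
$\e_rD<-\frac12$ for all $r$.
\end{enumerate}
\end{Lem}

\begin{proof}
The restriction of $P$ to the levels $i,i+1,\dots$ is the same matrix for every
$i\ge1$, and $D=-1$ if the round ends by leaving these levels. So the law of
$D$ does not depend on $i$, and we may take $i=1$. Put
$U_n=(X_{n+1}-X_n)^+\,1_{\{n<\tau\}}$. Then
\[
-1\le D=X_{\tau\wedge N}-1\le\sum_{n<N}U_n,
\qquad
\p_{(1,r)}(U_n=j)\le a_j\,\p_{(1,r)}(\tau>n)\quad(j\ge1).
\]
If $D>Nk$, then $U_n>k$ for some $n<N$, which gives (1). Under the hypothesis
of (2), the sum $\sum_{n\ge0}U_n$ has mean at most
$\e_{(1,r)}\tau\cdot\sum_{j\ge1}ja_j<\infty$. Since $D=-1$ once $N\ge\tau$,
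dominated convergence gives $\e_rD\to-1$ as $N\to\infty$. There are finitely
many phases, so (2) follows.
\end{proof}

Starting outside $L_0$, perform rounds one after another until level $0$ is
reached. Let $\nu$ be the number of rounds and $Z_k$ the level after $k$ of
them. Each round takes between $1$ and $N$ steps, and entering $L_0$ always
ends a round. Therefore
\begin{equation}\label{eq:rounds}
\nu\le\tau\le N\nu,\qquad Z_{k+1}\le Z_k+D_{k+1}\quad\text{on }\{k<\nu\},
\end{equation}
where $D_{k+1}$ is the value of $D$ in round $k+1$. By the strong Markov
property, given the first $k$ rounds, $D_{k+1}$ is distributed as $D$ under
$\p_r$, where $r$ is the current phase.

The second lemma limits the speed of descent. It does not use positive
recurrence.

\begin{Lem}\label{lem:slow}
If $A$ is stochastic, then for each $q\in(0,1)$ there is an integer $K\ge1$
such that $\p_{(i,r)}(\tau>n)\ge q^n$ whenever $i>nK$.
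\end{Lem}

\begin{proof}
Choose $K$ with $\sum_{k\ge-K}A_k\one\ge q\one$. From any level above $K$, the
next step loses at most $K$ levels with probability at least $q$. Starting
above level $nK$, a run of $n$ such steps avoids $L_0$.
\end{proof}

\section{Geometric ergodicity}

This section proves the main equivalence and then identifies a drift function.
The chain is \emph{geometrically ergodic} if there are $\gamma<1$ and finite
constants $M_{xy}$ with $|P^n(x,y)-\pi(y)|\le M_{xy}\gamma^n$ for all $n,x,y$.

We use the following general fact (\cite[Chapter~4]{Chen},
\cite[Chapter~15]{MT}). Let $H$ be a finite nonempty set of states of an
irreducible, aperiodic, positive recurrent countable chain. The chain is
geometrically ergodic if and only if the return time to $H$ has a light tail
from each state of $H$. We take $H=L_0$.

\begin{Thm}\label{thm:geo}
Let $P$ be irreducible, aperiodic and positive recurrent, and let $A$ be
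stochastic. The following are equivalent:
\begin{enumerate}
\item[(a)] $P$ is geometrically ergodic;
\item[(b)] $\min(\phi_{A+},\phi_{B+})>1$, that is, $\{A_k\}_{k\ge1}$ and
$\{B_k\}_{k\ge1}$ are light-tailed;
\item[(c)] $\{\bpi_k\}_{k\ge1}$ is light-tailed.
\end{enumerate}
\end{Thm}

\begin{proof}
(b)$\Rightarrow$(a). Fix $N$ as in Lemma~\ref{lem:round}(2). By
Lemma~\ref{lem:round}(1), the generating function $\e_rz^D$ is finite and
differentiable near $z=1$. At $z=1$ it has value $1$ and derivative
$\e_rD<0$. Hence there is $z_1\in(1,\min(\phi_{A+},\phi_{B+}))$ such that
\begin{equation}\label{eq:rho}
\rho(z):=\max_r\e_rz^D<1\qquad\text{for }1<z<z_1.
\end{equation}
Fix such a $z$ and write $\rho=\rho(z)$. By~\eqref{eq:rounds}, for $i\ge1$,
\[
\e_{(i,r)}\big[z^{Z_{k+1}};\,\nu>k+1\big]\le
\rho\,\e_{(i,r)}\big[z^{Z_k};\,\nu>k\big].
\]
Thus $\p_{(i,r)}(\tau>kN)\le\p_{(i,r)}(\nu>k)\le\rho^kz^i$. For $x\in L_0$,
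conditioning on the first step gives
$\p_x(\tau>kN+1)\le\rho^k\sum_{i\ge1}b_iz^i$. The sum is finite, so (a) holds.

(a)$\Rightarrow$(c). Since $\tau$ has a light tail from each state of $L_0$,
\eqref{eq:kac} gives $\p_\pi(\tau>n)\le C\gamma^n$ for some $C<\infty$ and
$\gamma\in(0,1)$. Lemma~\ref{lem:slow} with $q\in(\gamma,1)$ then gives
\[
\p_\pi(X_0>nK)\le q^{-n}\,\p_\pi(\tau>n)\le C(\gamma/q)^n .
\]

(c)$\Rightarrow$(b). This is immediate from~\eqref{eq:onestep}.
\end{proof}

In~\cite{MTZZ}, sufficiency is stated in a more explicit form, by exhibiting a
function that satisfies the following condition.

\begin{Cond}\label{con:drift}
The functions $V\ge1$ and $PV$ are finite everywhere, and for some $\lambda<1$
we have $PV\le\lambda V$ outside a finite set.
\end{Cond}

Let $A^*(z)=\sum_{k\in\mathbb Z}z^kA_k$ for $1<|z|<\phi_{A+}$, and put
\[
\eta=\inf\{|z|:\ 1<|z|<\phi_{A+},\ \det(I-A^*(z))=0\},
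\qquad\inf\emptyset=\infty.
\]
For real $z\in(1,\phi_{A+})$ the matrix $A^*(z)$ is nonnegative and
irreducible. Let $\chi(z)$ be its Perron--Frobenius eigenvalue, and let
$\by=(y_1,\dots,y_m)^t\ge\one$ be a corresponding right eigenvector. A single
round is enough to recover the explicit statement.

\begin{Thm}\label{thm:drift}
Let $P$ be irreducible, aperiodic and positive recurrent, let $A$ be
irreducible and stochastic, and let $\min(\phi_{A+},\phi_{B+})>1$. Then
$\eta>1$. For every $1<z<\min(\phi_{A+},\phi_{B+},\eta)$ we have $\chi(z)<1$,
and $V(i,r)=z^iy_r$ satisfies Condition~\ref{con:drift}.
\end{Thm}

\begin{proof}
Let $1<z<\phi_{A+}$ and $\alpha=\max_ry_r$. On level $i\ge1$, the function
$PV-\chi(z)V$ is the vector $B_{-i}\by-\sum_{k\le-i}z^{i+k}A_k\by$. Both terms
have entries in $[0,\alpha]$, so
\begin{equation}\label{eq:two}
|PV-\chi(z)V|\le\alpha\qquad\text{outside }L_0.
\end{equation}
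Take $N$ and $z_1$ as in~\eqref{eq:rho}, and suppose that $\chi(z)\ge1$ for
some $z\in(1,z_1)$. By~\eqref{eq:two}, each of the at most $N$ steps of a round
lowers the mean of $V$ by at most $\alpha$. Starting in a phase $r$ with
$y_r=\alpha$, and using $V(X_\sigma,J_\sigma)\le\alpha z^{i+D}$, we get
\[
\alpha z^i-N\alpha\le\e_{(i,r)}V(X_\sigma,J_\sigma)\le\alpha z^i\rho(z).
\]
This is false for large $i$. Hence $\chi<1$ on $(1,z_1)$.

For complex $w$, the entries of $A^*(w)$ are bounded in modulus by those of
$A^*(|w|)$, so its spectral radius is at most $\chi(|w|)$. Thus
$\eta\ge z_1>1$. On the interval $(1,\min(\phi_{A+},\eta))$ the continuous
function $\chi$ never equals $1$, so it stays below $1$.

Finally, let $z$ be as in the statement and let $\lambda\in(\chi(z),1)$.
By~\eqref{eq:two}, $PV$ is finite outside $L_0$, and $PV\le\lambda V$ on every
level $i\ge1$ with $(\lambda-\chi(z))z^i\ge\alpha$. On $L_0$ we have
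$PV\le\alpha\sum_{k\ge0}b_kz^k<\infty$.
\end{proof}

\begin{remark}
The upper bound for $PV$ in~\eqref{eq:two} is essentially the computation made
in~\cite{MTZZ}. The lower bound, combined with Lemma~\ref{lem:round}, replaces
Lemmas~2.2 and~2.3 of that paper. Neither theorem of this section assumes any
moment of the downward jumps.
\end{remark}

\section{Strong ergodicity}

In this section positive recurrence is not assumed. The chain is \emph{strongly
ergodic} if $\sup_x\sum_y|P^n(x,y)-\pi(y)|\to0$ for some probability
distribution $\pi$. For an irreducible aperiodic countable chain and any finite
nonempty set $H$, this holds if and only if the mean time to reach $H$ is
bounded over all starting states (\cite[Chapter~4]{Chen},
\cite[Chapter~16]{MT}). Here the condition reads $\sup_x\e_x\tau<\infty$.

\begin{Thm}\label{thm:strong}
Let $P$ be irreducible and aperiodic, and let $A$ be irreducible. Then strong
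ergodicity of $P$ is equivalent to $A\one\ne\one$.
\end{Thm}

\begin{proof}
If $A\one\ne\one$, then the irreducible substochastic matrix $A$ has spectral
radius less than one. A path that avoids $L_0$ uses only the blocks $A_k$, so
$\p_{(i,r)}(\tau>n)\le(A^n\one)_r$ for $i\ge1$. Summing over $n$ gives the
bound $\e_{(i,r)}\tau\le((I-A)^{-1}\one)_r$ of~\cite{MTZZ}. Starting in $L_0$
adds at most one step, so $\sup_x\e_x\tau<\infty$.

If $A\one=\one$, then Lemma~\ref{lem:slow} gives $\sup_x\e_x\tau\ge nq^n$ for
all $n$ and all $q\in(0,1)$. Letting $q\uparrow1$ and then $n\to\infty$ shows
that the supremum is infinite.
\end{proof}

\section{Polynomial ergodicity}

Following~\cite{MTZZ}, we say that the chain is \emph{polynomially ergodic of
degree $l$} if $\e_x\tau^l<\infty$ for all $x\in L_0$. The first subsection
compares the moments of $\tau$ with powers of the starting level. The second
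deduces the criteria.

\subsection{Bounds for the first hitting time}

Put $\beta=\sum_{k\ge1}ka_{-k}$, so that $\beta<\infty$ means that the downward
jumps have finite mean.

\begin{Lem}\label{lem:mom}
Let $P$ be positive recurrent and let $p\ge1$.
\begin{enumerate}
\item[(1)] If $\sum_{k\ge1}k^pa_k<\infty$, then there is $C<\infty$ with
$\e_{(i,r)}\tau^p\le Ci^p$ for all $i\ge1$ and all $r$.
\item[(2)] If $A$ is stochastic and $\beta<\infty$, then $\beta>0$ and
$\e_{(i,r)}\tau^p\ge(i/\beta)^p$ for all $i\ge1$ and all $r$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Fix $N$ as in Lemma~\ref{lem:round}(2). Then $W=D+\frac12\ge-\frac12$ has
negative mean and finite $p$th moment. By dominated convergence, the function
$\theta\mapsto\e_r(1+\theta W)^p$ on $[0,1]$ has right derivative $p\,\e_rW<0$
at $0$. Taking $\theta=1/u$, we find $c\ge1$ such that
\[
\e_r\big(u+D+\tfrac12\big)^p\le u^p\qquad\text{for all $u\ge c$ and all $r$.}
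\]
By~\eqref{eq:rounds}, the process $(c+Z_k+k/2)^p$, stopped at $k=\nu$, is
therefore a nonnegative supermartingale. Fatou's lemma gives
$\e_{(i,r)}(\nu/2)^p\le(c+i)^p$, and (1) follows from $\tau\le N\nu$.

(2) Since $A$ is stochastic, $B_{-j}\one=\sum_{k\ge j}A_{-k}\one$ for $j\ge1$.
Hence
\[
\e_{(j,s)}(X_0-X_1)^+=\sum_{k\ge1}(k\wedge j)\,(A_{-k}\one)_s\le\beta,
\qquad j\ge1.
\]
The downward steps that lead from level $i$ to level $0$ add up to at least
$i$, so
\[
i\le\sum_{n\ge0}\e_{(i,r)}\big[(X_n-X_{n+1})^+;\,\tau>n\big]
\le\beta\,\e_{(i,r)}\tau .
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{Thm}\label{thm:poly}
Let $P$ be irreducible, aperiodic and positive recurrent, and let $l\ge2$ be
real. Consider the statements:
\begin{enumerate}
\item[(a)] $P$ is polynomially ergodic of degree $l$;
\item[(b)] $\sum_{k\ge1}k^lA_k$ and $\sum_{k\ge1}k^lB_k$ are finite;
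\item[(c)] $\sum_{k\ge1}k^{l-1}\bpi_k$ is finite.
\end{enumerate}
Each of (b) and (c) implies (a). If $A$ is stochastic and $\beta<\infty$, then
all three are equivalent.
\end{Thm}

\begin{proof}
By~\eqref{eq:kac},
$\e_\pi\tau^{l-1}=\sum_{x\in L_0}\pi(x)\,\e_x\sum_{n=1}^{\tau}n^{l-1}$. The
inner sum lies between $\tau^l/l$ and $\tau^l$. So (a) is equivalent to
\begin{equation}\label{eq:a}
\e_\pi\tau^{l-1}<\infty.
\end{equation}
Conditioning on the first step gives, for every state $x$ and every $p\ge1$,
\begin{equation}\label{eq:first}
\e_x(\tau-1)^p=\sum_{y\notin L_0}P(x,y)\,\e_y\tau^p .
\end{equation}
Lemma~\ref{lem:mom}(1), together with~\eqref{eq:first} for $x\in L_0$, shows
that
\begin{equation}\label{eq:up}
\sum_{k\ge1}k^p(a_k+b_k)<\infty\quad\Longrightarrow\quad
\sup_{i\ge0,\ r}\frac{\e_{(i,r)}\tau^p}{(1+i)^p}<\infty .
\end{equation}
With $p=l$ this proves that (b) implies (a). If (c) holds, then
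by~\eqref{eq:onestep} we may use~\eqref{eq:up} with $p=l-1$. Integrating the
resulting bound against $\pi$ and using (c) again gives~\eqref{eq:a}.

Now assume (a), with $A$ stochastic and $\beta<\infty$. Then (c) follows
from~\eqref{eq:a} and Lemma~\ref{lem:mom}(2) with $p=l-1$. The set
$\{x:\e_x\tau^l<\infty\}$ contains $L_0$, and by~\eqref{eq:first} the chain
cannot leave it. By irreducibility it is the whole state space.
Summing~\eqref{eq:first} over $L_0\cup L_1$ and applying
Lemma~\ref{lem:mom}(2) with $p=l$, we obtain
\[
\beta^{-l}\sum_{k\ge1}k^l(b_k+a_{k-1})
\le\sum_{x\in L_0\cup L_1}\e_x(\tau-1)^l<\infty,
\]
which gives (b).
\end{proof}

\begin{remark}\label{rem:ex}
Theorems~5.2 and~5.3 of~\cite{MTZZ} are stated for integers $l\ge2$ under the
hypothesis $\sum_{k\ge0}kA_k\one<\infty$. The first asserts that (a) is
equivalent to (b). The second asserts that (a) is equivalent to finiteness of
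$\sum_kk^l\bpi_k$. For positive recurrent chains, Theorem~\ref{thm:poly}
contains both sufficiency assertions. The necessity assertions fail as printed,
as the following examples show. In each of them $m=1$, the blocks not mentioned
are zero, and the chain is irreducible, aperiodic and positive recurrent.
\begin{enumerate}
\item[(i)] \emph{The exponent in (c) cannot be $l$.} Let $A_{-1}=B_{-1}=1$ and
$B_k\propto(k+1)^{-l-2}$ for $k\ge0$. From level $0$ we have $\tau=k+1$ with
probability $B_k$, so (a) holds. But $\bpi_k=\bpi_0\sum_{j\ge k}B_j$ is of
order $k^{-l-1}$, so $\sum_kk^l\bpi_k=\infty$.

\item[(ii)] \emph{Stochasticity of $A$ cannot be dropped.} Let $A_0=\frac12$,
$B_{-i}=\frac12$ for $i\ge1$, and $B_k\propto(k+1)^{-l-1}$ for $k\ge0$. Then
$\tau$ has a geometric tail, so (a) holds, while (b) fails.

\item[(iii)] \emph{Finiteness of $\beta$ cannot be dropped.} Let
$A_{-k}=k^{-1/2}-(k+1)^{-1/2}$ and $B_{-k}=k^{-1/2}$ for $k\ge1$, and
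$B_k\propto(k+1)^{-l-1}$ for $k\ge0$. Here $A=1$. Started in level $i\ge1$, the
chain only descends until time $\tau$, and each step enters $L_0$ with
probability at least $i^{-1/2}$. Hence $\e_{(i,1)}\tau^l=O(i^{l/2})$, and (a)
holds by~\eqref{eq:first}. Again (b) fails.
\end{enumerate}
A loss of one moment between the jumps and the stationary distribution is a
familiar effect. For $M/G/1$-type chains and $l=2$, the equivalence of (b) and
(c) is~\cite[Theorem~3.1(i)]{MKK}.
\end{remark}

\end{document}
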